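# The price of grouping for generalized piecewise polynomial histograms

Claude

*Autonomous unpublished manuscript*

### Abstract

The generalized piecewise linear histogram of Berlinet, Hobza and Vajda cuts each bin into two cells and matches their empirical masses by a straight line. We use $k$ cells and a polynomial of degree $k-1$. We ask where the (nonrandom) cuts should be placed, and how much is then lost against the polynomial fitted to ungrouped data. As $k\to\infty$, the least possible inflation of the variation term tends to $\sqrt{2\ln2}$ for the mean integrated absolute error and to $2\ln2$ for the mean integrated squared error. Cuts at the Chebyshev extremal points attain both limits. We also find the exact limit and the optimal distribution of cuts for about $\rho k$ cells, $\rho>1$. For positive analytic densities on an interval, the same constants are the limiting ratios of local minimax risks, taken over all estimators and all nonrandom partitions into a prescribed logarithmic number of intervals. Below a sharp threshold on that number, the ratio tends to infinity.

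AMS subject classification: Primary 62G07. Secondary 62K05, 41A10.

Key Words: Nonparametric density estimation. Piecewise polynomial histogram. Area matching. Optimal grouping. Mean integrated absolute error. Exact minimax constant.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ and empirical measure $\mu_n$. We first define the estimators on the reference bin $[-1,1]$.

Let $\Pi_k$ be the space of polynomials of degree less than $k$. Let $\mathcal B=\{B_1,\dots,B_N\}$, $N\ge k$, be a nonrandom partition of $[-1,1]$ into intervals, called *cells*. Fix a positive Lipschitz weight $\omega$ on $[-1,1]$, write $\omega(B)=\int_B\omega$, and put
$$Q(p)=\sum_j\frac{\big(\int_{B_j}p\big)^2}{\omega(B_j)},\qquad Q_\infty(p)=\int_{-1}^1\frac{p^2}{\omega}.$$
If $\omega$ is a density, these are the Fisher information forms at $\omega$ of a grouped and of an ungrouped observation. The form $Q$ is positive definite on $\Pi_k$, because $Q(p)=0$ forces a zero of $p$ inside every cell. By the Cauchy–Schwarz inequality, $Q\le Q_\infty$, and additional cuts can only increase $Q$.

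Given masses $y_j$, the minimizer over $p\in\Pi_k$ of $\sum_j(y_j-\int_{B_j}p)^2/\omega(B_j)$ has the form $\sum_jy_j\phi_j$. For $N=k$ it matches all the masses and does not depend on $\omega$. Expansion in a $Q$-orthonormal basis shows that its *variance function* is
$$v(x):=\sum_j\omega(B_j)\phi_j(x)^2=\sup_{p\in\Pi_k}\frac{p(x)^2}{Q(p)}.\tag{1}$$
We write $v_\infty$ for the same supremum with $Q_\infty$ in place of $Q$.

Now take $\omega\equiv1$ and divide $\mathbb R$ into bins of width $h_n$. Transfer $\mathcal B$ affinely to each bin, and fit the empirical masses of its cells as above. We call the result $f_n$ a *generalized piecewise polynomial histogram* (GPPH). Its ungrouped counterpart is the Legendre series estimator with $k$ terms in each bin.

For $N=k=2$ one obtains the generalized piecewise linear histogram of Berlinet, Hobza and Vajda (2002). A central cut gives the piecewise linear histogram of Beirlant, Berlinet and Györfi (1999), and the error bound of Berlinet et al (2002) is smallest for this cut. This suggests our question: *what replaces the central cut in high degree, and what loss remains when the cuts are placed optimally?*

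Area matching estimators go back to Boneva, Kendall and Stefanov (1971), and higher order versions were studied by Minnotte (1998). Optimal grouping is classical for a parameter of fixed dimension, see Cox (1957) and Pötzelberger and Felsenstein (1993). There the loss vanishes as the number of cells grows. Here it persists, because the dimension grows too. Related optimization problems for point values are treated by Kiefer and Studden (1976) and by Gill, Bu and Yi (2026).

The closest work on polynomials with prescribed cell integrals concerns conditioning. Bruni Bruno and Erb (2024) proved that the sup-norm Lebesgue constant grows exponentially for equal cells and logarithmically for Chebyshev cells. Guessab, Nudo and Serra-Capizzano (2026a, b) studied Gram matrices and singular value distributions for structured meshes, and also singled out the Chebyshev mesh. The factor $(t/\sin t)^2$ that appears below is familiar for regular grids, see e.g. Orszag (1980). Our main task is to show that no irregular arrangement of cuts does better. We know of no earlier sharp lower bound of this kind.

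Section 2 states the results and Section 3 gives numerical values. Sections 4 and 5 contain the proofs of the two theorems.

## 2 Expected errors of GPPH's

Throughout, $s=1$ refers to the absolute error and $s=2$ to the squared error. We denote by $Z$ a standard normal variable and by $C$ a constant that may change from line to line. The *price* of the partition $\mathcal B$ is
$$L_s(\mathcal B)=\int v^{s/2}\Big/\int v_\infty^{s/2}.$$

The following routine statement explains this definition. It uses a consequence of the Berry–Esseen theorem (Devroye and Györfi (1985), Chapter 5). If $\bar Y$ is the mean of $n$ i.i.d. variables with variance $\sigma^2$, bounded in absolute value by $M$, then
$$\Big|E|\bar Y-E\bar Y|-\sigma\sqrt{2/(\pi n)}\Big|\le CM/n.\tag{2}$$

**Proposition 1.** Let $k$ and $\mathcal B$ be fixed, $\omega\equiv1$, and let $f$ be continuous with compact support. If $h_n\to0$ and $nh_n\to\infty$, then
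$$E\int|f_n-Ef_n|\sim\frac{\int\sqrt v\,\int\sqrt f}{\sqrt{\pi nh_n}},\qquad E\int(f_n-Ef_n)^2\sim\frac{\int v}{nh_n}.$$
The same holds for the ungrouped counterpart with $v_\infty$ in place of $v$.

**Proof.** At the point $a+h_nx/2$ of the bin with center $a$, the estimator is a mean of i.i.d. variables bounded by $C/h_n$. By (1), their variance is $2h_n^{-1}(f(a)v(x)+o(1))$, uniformly in $a$ and $x$. Apply (2) and integrate over the bins meeting the support. The ungrouped case is identical. ■

Thus $L_s(\mathcal B)$ is the factor by which grouping inflates the variation term. To describe its minimum, put $g(t)=t/\sin t$ and
$$\Psi(r)=\int_0^1g^2\Big(\frac{\pi\xi}{2r}\Big)d\xi\quad(r\ge1),\qquad\Psi(r)=\infty\quad(0\le r<1).$$
For $0\le\theta\le\pi$ let $w(\theta)=\omega(\cos\theta)$ and $W(\theta)=w(\theta)^{s/2}(\sin\theta)^{1-s/2}$. Define
$$C_s(\rho)=\inf\left\{\frac{\int_0^\pi\Psi(r(\theta))^{s/2}W(\theta)\,d\theta}{\int_0^\pi W(\theta)\,d\theta}\ :\ r\ge0,\ \ \frac1\pi\int_0^\pi r\le\rho\right\}.\tag{3}$$

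**Lemma 1.** We have $C_s(\rho)=\infty$ for $\rho<1$, and $C_s(1)=(2\ln2)^{s/2}$. On $[1,\infty)$ the function $C_s$ is continuous, and it tends to $1$ at infinity. For $\rho\ge1$ the infimum has an a.e. unique minimizer $r_\rho$, which is continuous and has mean $\rho$. Here $r_1\equiv1$, and for $\rho>1$ there is $\lambda>0$ such that
$$r_\rho(\theta)=\arg\min_{r\ge1}\big\{W(\theta)\Psi(r)^{s/2}+\lambda r\big\}.\tag{4}$$

**Proof.** Two integrations by parts give $\int_0^{\pi/2}g^2=-2\int_0^{\pi/2}\ln\sin t\,dt=\pi\ln2$. Hence $\Psi(1)=2\ln2$. A finite value in (3) requires $r\ge1$ a.e., which settles $\rho\le1$.

By the product formula for the sine, $g^2(t)=\sum_m\gamma_mt^{2m}$ for $|t|<\pi$, where all $\gamma_m>0$, $\gamma_0=1$ and $\gamma_1=1/3$. Thus
$$\Psi(r)=\sum_{m\ge0}\frac{\gamma_m\tau^{2m}}{2m+1},\qquad\tau=\frac\pi{2r}.\tag{5}$$
This is a sum of log-convex functions of $r$, and it decreases strictly to $1$. So $\Psi^{s/2}$ is strictly convex and Lipschitz on $[1,\infty)$.

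It follows that the minimizer in (4) is unique and continuous in $(\theta,\lambda)$. Its mean passes from $\infty$ to $1$ as $\lambda$ grows. Choose $\lambda$ with mean $\rho$. Integrating the inequality expressed by (4) gives optimality and uniqueness. Multiplying $r-1$ by constants shows that $C_s$ is Lipschitz on $[1,\infty)$. Finally, $1\le C_s(\rho)\le\Psi(\rho)^{s/2}$. ■

We write the endpoints of the cells as $\cos\theta_j$, where $0=\theta_0<\dots<\theta_N=\pi$, and put $\nu_k=(\pi/k)\sum_j\delta_{\theta_j}$.

**Theorem 1.** Let $\omega$ be positive and Lipschitz and let $s\in\{1,2\}$. If $k\to\infty$, $N\ge k$ and $N/k\to\rho\in[1,\infty)$, then
$$\inf_{\mathcal B}L_s(\mathcal B)\to C_s(\rho),$$
where the infimum is over all partitions into $N$ intervals. Along every sequence of partitions attaining this limit, $\nu_k$ converges weakly to $r_\rho(\theta)\,d\theta$.

Together with Lemma 1 and the constructions in Lemmas 5 and 6, this gives the following.

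**Corollary 1.** For area matching ($N=k$), the least price tends to $\sqrt{2\ln2}=1.177\ldots$ if $s=1$ and to $2\ln2=1.386\ldots$ if $s=2$. The cuts $\cos(j\pi/k)$ attain both limits, for every $\omega$.

**Corollary 2.** Let $\omega\equiv1$ and $\rho>1$. Then $C_2(\rho)=\Psi(\rho)$, and the cuts $\cos(j\pi/N)$ attain this limit. For $s=1$ these cuts are not asymptotically optimal: $C_1(\rho)<\sqrt{\Psi(\rho)}$, and $r_\rho=1$ in neighbourhoods of $0$ and $\pi$.

So for the absolute error, the surplus cuts belong in a central part of the bin.

These statements concern the variation term of a linear estimator. The next one includes the bias and covers all estimators.

Let $\mathcal E$ be the interior of the ellipse with foci $\pm1$ and sum of semiaxes $q>1$. Let $f_0$ be a strictly positive density on $[-1,1]$ that is analytic and bounded in $\mathcal E$. Let $\mathcal F_n$ be the class of densities $f$ on $[-1,1]$ that are analytic in $\mathcal E$ and satisfy $|f-f_0|\le1/\ln n$ there. Put
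$$M_n(N)=\inf_{\mathcal B}\ \inf_{\hat f}\ \sup_{f\in\mathcal F_n}E\int_{-1}^1|\hat f-f|^s,\qquad\kappa_n=\frac{\ln n}{2\ln q}.$$
Here $\mathcal B$ runs over the nonrandom partitions into at most $N$ intervals, and $\hat f$ over all estimators based on the cell counts. Let $M_n(\infty)$ be the minimax risk for ungrouped data.

**Theorem 2.** Let $s\in\{1,2\}$, and define $W$ and $C_s$ with $\omega=f_0$. Then
$$M_n(\infty)\sim E|Z|^s\Big(\frac{\kappa_n}{\pi n}\Big)^{s/2}\int_0^\pi W.\tag{6}$$
Let $N_n/\kappa_n\to\rho<\infty$, and if $\rho=1$ assume also that $N_n-\kappa_n\to\infty$. Then
$$M_n(N_n)/M_n(\infty)\to C_s(\rho).$$
For $\rho=1$ the limit is attained by an area matching polynomial on Chebyshev cells. This estimator does not depend on $f_0$, and it is a probability density with probability tending to $1$.

**Remark 1.** At the threshold $\kappa_n$ the limiting ratio drops from $\infty$ to $(2\ln2)^{s/2}$, whatever $f_0$ and $q$ are. Formulas like (6) are well known for analytic classes, cf. Golubev and Levit (1996). It serves here as the benchmark.

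**Remark 2.** Equal cells are optimal for $N=k=2$, but their price tends to infinity whenever $k\to\infty$ with $N/k$ bounded. Their angular density is proportional to $\sin\theta$, so Lemma 4 applies near the endpoints.

## 3 Example: Prices in low and high degree

Let $\omega\equiv1$, so that $\int v_\infty=k$. For $N=k=2$, with the bin cut in the proportions $\alpha$ and $1-\alpha$,
$$v(x)=\frac12+\frac{x^2}{2\alpha(1-\alpha)},\qquad v_\infty(x)=\frac12+\frac{3x^2}2.$$
The best cut is $\alpha=1/2$, with $L_1\doteq1.072$ and $L_2=7/6$. In this case $\pi^{-1/2}\int\sqrt v\doteq1.18$, the constant of Beirlant et al (1999).

For $N=k=3$ and cuts $\pm a$, the first three Legendre polynomials are $Q$-orthogonal, and
$$L_2=\frac13+\frac{4}{3(1-a)(1+a)^2}\Big(\frac13+\frac1{5a}\Big).$$
This equals $1.383$ for equal cells and $1.202$ for Chebyshev cells.

Table 1 gives limits in high degree. Two counts per coefficient reduce the excess variance from $39\%$ to about $7\%$.

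| $\rho$ | $<1$ | $1$ | $1.5$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $C_2(\rho)$ | $\infty$ | 1.386 | 1.140 | 1.074 | 1.031 |

**Table 1.** Limiting least price for the squared error and $\omega\equiv1$.

## 4 Proof of Theorem 1

Put $J_j=[\theta_{j-1},\theta_j]$ and $B_j=\cos J_j$. Let $\|\cdot\|$ be the norm of $L_2[-1,1]$. We normalize the variance function by
$$R_k(\theta)=\frac{\pi\sin\theta}{k\,w(\theta)}\,v(\cos\theta),\qquad\text{so that}\qquad\int v^{s/2}=\Big(\frac k\pi\Big)^{s/2}\int_0^\pi R_k^{s/2}W.$$

Bernstein's bound for Legendre polynomials (Szegő (1975), Theorem 7.3.3) implies
$$p(\cos\theta)^2\sin\theta\le Ck\|p\|^2,\qquad p\in\Pi_k.\tag{7}$$
The function $1/v_\infty$ is the Christoffel function of the weight $1/\omega$. Hence $v_\infty(\cos\theta)\sim kw(\theta)/(\pi\sin\theta)$ a.e. (Máté, Nevai and Totik (1991)). By (7) and dominated convergence,
$$\int v_\infty^{s/2}\sim(k/\pi)^{s/2}\int_0^\pi W.\tag{8}$$

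For use in Section 5, we prove the lower bounds for the smaller function
$$v^*(x)=\sup_{p\in\Pi_k}\frac{p(x)^2}{Q(p)+e^{-\sqrt k}\|p\|^2},$$
which is defined also for $N<k$. Its normalized version is denoted by $R_k^*$.

The function $G$ in the next lemma measures the information carried by a cell whose angular length is $z$ times the local average. The lemma will show that equal lengths are best.

**Lemma 2.** Let $r\ge1$, $\tau=\pi/(2r)$ and
$$G(z)=\int_0^\tau g^4(t)\,\frac{\sin^2zt}{zt^2}\,dt.$$
Then $G(1)=\tau\Psi(r)$, $0<G'(1)\le G(1)$, and
$$G(z)\le G(1)+G'(1)(z-1)\quad\text{for all }z>0.\tag{9}$$

**Proof.** The value of $G(1)$ is immediate. Integration by parts and (5) give
$$G'(1)=\int_0^\tau\Big(\frac{2t^3\cos t}{\sin^3t}-g^2(t)\Big)dt=\tau\big(2\Psi(r)-g^2(\tau)\big)=\tau\Big(1-\sum_{m\ge1}\frac{2m-1}{2m+1}\gamma_m\tau^{2m}\Big).$$
The last bracket decreases in $\tau$ from $1$ to $4\ln2-\pi^2/4>0$. So $0<G'(1)\le G(1)$.

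*The case $z\le\pi/\tau$.* The function $\zeta(y)=\sin^2y/y=\int_0^1\sin(2y\xi)\,d\xi$ is concave on $[0,\pi/2]$. For $t\le\pi/2$, its tangent at $t$ therefore dominates $\zeta$ on $[0,\pi/2]$. On $[\pi/2,\pi]$ this tangent dominates the tangent at $\pi/2$, which is $4(\pi-y)/\pi^2$. The latter dominates $\zeta$ there, since $\sin^2y\le\sin y\le4y(\pi-y)/\pi^2$. Hence
$$\zeta(zt)\le\zeta(t)+t\zeta'(t)(z-1),\qquad0<t\le\tau.$$
Multiplying by $g^4(t)/t$ and integrating gives (9).

*The case $z>\pi/\tau$.* Here $z>2$. The even function $(g^4(t)-1)/t^2$ has nonnegative Taylor coefficients. It equals $2/3$ at $0$ and $\pi^2/4-4/\pi^2<2/3+1.4$ at $\pi/2$. So it is at most $2/3+1.4(2t/\pi)^2$ on $[0,\pi/2]$, and
$$G(z)\le\int_0^\infty\frac{\sin^2zt}{zt^2}dt+\frac12\int_0^{\pi/2}\frac{g^4(t)-1}{t^2}dt\le\frac\pi2+\frac\pi4\cdot\frac{3.4}3<2.5.$$
The right side of (9) is at least its value at $z=\pi/\tau$, namely
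$$\pi-\sum_{m\ge1}\frac{\gamma_m}{2m+1}\,\tau^{2m}\big((2m-1)\pi-2m\tau\big).$$
At $\tau=\pi/2$ this expression equals $3\pi\ln2-\pi^3/8>2.65$. The summands with $m\ge2$ increase in $\tau$ on $[0,\pi/2]$. The first summand, $\tau^2(\pi-2\tau)/9$, vanishes at $\pi/2$ and never exceeds $\pi^3/243<0.13$. Thus the right side of (9) exceeds $2.52$. ■

In the next two lemmas, $I\subset(0,\pi)$ is a fixed compact interval. We consider any sequence of partitions with $\limsup\nu_k(I)\le r|I|$.

**Lemma 3.** If $r\ge1$, then $\liminf\int_I(R_k^*)^{s/2}\ge|I|\,\Psi(r)^{s/2}$.

**Proof.** Additional cuts can only decrease $R^*_k$. After adding $O(\sqrt k)$ of them, we may assume that all $|J_j|\le k^{-1/2}$ and that $I$ is a union of intervals $J_j$.

Let $\tau=\pi/(2r)$. Take a nonzero even $a\in C_c^\infty(-1,1)$ with $0\le a(\xi)\le g^2(\tau\xi)$. The function $u(y)=\int a(\xi)e^{i\xi y}d\xi$ is real and rapidly decreasing. For $\theta\in I$ define $p_\theta\in\Pi_k$ by
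$$p_\theta(\cos\eta)=\frac2k\sum_{|m|<k}a(m/k)\cos m\theta\cos m\eta.$$
By Poisson summation, $p_\theta(\cos\eta)=u(k(\eta-\theta))+O(k^{-2})$, uniformly in $\theta\in I$ and $\eta\in[0,\pi]$.

The $j$-th term of $Q(p_\theta)$ is at most $C\int_{J_j}p_\theta(\cos\eta)^2d\eta$. So the intervals $J_j$ at distance at least $k^{-1/2}$ from $\theta$ contribute $o(1/k)$ in total. On the other intervals, $\sin\eta$ and $w(\eta)$ equal their values at $\theta$ up to factors $1+O(k^{-1/2})$. Replacing them by these values changes the sum by $O(k^{-1/2})\int p_\theta(\cos\eta)^2d\eta=o(1/k)$. Therefore, uniformly on $I$,
$$kQ(p_\theta)=\frac{\sin\theta}{w(\theta)}\sum_jU_j(\theta)+o(1),\qquad U_j(\theta)=\frac k{|J_j|}\Big(\int_{J_j}u(k(\eta-\theta))\,d\eta\Big)^2.$$
Using $p_\theta$ in the definition of $v^*$, we get for some $\varepsilon_k\downarrow0$
$$R_k^*(\theta)\ge\frac{\pi u(0)^2-\varepsilon_k}{\sum_jU_j(\theta)+\varepsilon_k}.\tag{10}$$

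We now average the denominator over $I$. The intervals $J_j$ outside $I$ contribute to $\int_I\sum_jU_j$ at most
$$k\int_I\int_{\mathbb R\setminus I}u^2(k(\eta-\theta))\,d\eta\,d\theta=O(1/k).$$
For $J_j\subset I$ put $z_j=k|J_j|/(2\tau)$. Plancherel's identity gives
$$\int_{\mathbb R}U_j=\frac{2\pi}{2\tau z_jk}\int_{-1}^1a(\xi)^2\,\frac{4\sin^2(\tau z_j\xi)}{\xi^2}\,d\xi\le\frac{8\pi}kG(z_j).$$
These $z_j$ have sum $rk|I|/\pi$, and their number is at most $(1+o(1))rk|I|/\pi$. Lemma 2 therefore yields $\sum G(z_j)\le(1+o(1))G(1)rk|I|/\pi$, that is,
$$\frac1{|I|}\int_I\sum_jU_j\le4\pi\Psi(r)+o(1).$$
By (10) and Jensen's inequality for $t\mapsto t^{-s/2}$,
$$\liminf\frac1{|I|}\int_I(R_k^*)^{s/2}\ge\Big(\frac{u(0)^2}{4\Psi(r)}\Big)^{s/2}.$$
It remains to note that $u(0)=\int a$ can be arbitrarily close to $2\Psi(r)$. ■

The next lemma is a necessary density condition in the spirit of Landau (1967).

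**Lemma 4.** If $r<1$, then $\int_I(R_k^*)^{s/2}\to\infty$.

**Proof.** Choose $\varepsilon>0$ and a compact interval $I'$ in the interior of $I$ with $(1-\varepsilon)|I'|>r|I|$. Put $K=\lfloor(1-\varepsilon)k\rfloor$ and $\eta_i=(i-\frac12)\pi/K$. The Lagrange polynomials for the nodes $\cos\eta_1,\dots,\cos\eta_K$ are
$$\ell_i(\cos\eta)=\frac1K\sum_{|m|<K}\cos m\eta_i\cos m\eta,$$
so $|\ell_i|\le2$.

Fix a smooth even $2\pi$-periodic function with values in $[0,1]$, equal to $1$ on $I'$ and to $0$ on $[0,\pi]\setminus I$. Its Fourier sum $\chi(\cos\eta)$ of order $\lfloor\varepsilon k\rfloor$ approximates it uniformly within $O(k^{-A})$ for every $A$.

For large $k$, there are more nodes $\eta_i$ in $I'$ than intervals $J_j$ meeting $I$. Hence some polynomial
$$p=\chi\sum_{\eta_i\in I'}c_i\ell_i\in\Pi_k,\qquad\max|c_i|=1,$$
satisfies $\int_{B_j}p=0$ whenever $J_j$ meets $I$. We have $|p|\le4k$ everywhere and $p=O(k^{-A})$ on the remaining cells. So $Q(p)+e^{-\sqrt k}\|p\|^2=O(k^{-A})$ for every $A$.

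On the other hand, $|p(\cos\eta_i)|=1-o(1)$ for some $\eta_i\in I'$. By Bernstein's inequality, the derivative of $p(\cos\eta)$ is at most $4k^2$ in absolute value. Thus $|p(\cos\eta)|\ge1/2$ on a subinterval of $I$ of length $1/(10k^2)$. On that subinterval $R_k^*$ grows faster than every power of $k$. ■

We turn to upper bounds. The first step of the next proof adapts an argument of Gröchenig (1992). The second uses normal families, as in Lubinsky (2008).

**Lemma 5.** Let $r$ be continuous on $[0,\pi]$ with $\min r>1$, and let $N/k\to\pi^{-1}\int r$. Choose the cuts so that all integrals $\int_{J_j}r$ are equal. Then $R_k\le C$ for large $k$, and $\limsup R_k(\theta)\le\Psi(r(\theta))$ for $0<\theta<\pi$.

**Proof.** Payne and Weinberger (1960) showed that
$$\int_JF^2\varrho\le(|J|/\pi)^2\int_JF'^2\varrho$$
whenever $\varrho\ge0$ is concave on the interval $J$ and $\int_JF\varrho=0$. Apply this on each $J_j$, with $\varrho=\sin$ and $F$ equal to $p(\cos\eta)$ minus the mean of $p$ on $B_j$. For $p\in\Pi_k$ we get
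$$\|p\|^2-\sum_j\frac{(\int_{B_j}p)^2}{|B_j|}\le\frac{\max|J_j|^2}{\pi^2}\int_{-1}^1(1-x^2)p'(x)^2dx\le\frac{1+o(1)}{(\min r)^2}\|p\|^2.$$
The last step uses the Legendre eigenvalues $m(m+1)<k^2$, $m<k$. Hence $\|p\|^2\le CQ(p)$, and (7) gives $R_k\le C$.

Fix $\theta$ and pass to a subsequence realizing the upper limit. Let $p_k$ attain the supremum (1) at $\cos\theta$, with $Q(p_k)=\sin\theta/(kw(\theta))$. Put
$$u_k(y)=p_k(\cos(\theta+y/k))\,\frac{\sin(\theta+y/k)}{\sin\theta},\qquad\text{so that}\qquad R_k(\theta)=\pi u_k(0)^2.$$
Since $\|p_k\|^2\le C/k$, inequality (7) bounds $u_k$ uniformly on $\mathbb R$. As $u_k$ is a trigonometric polynomial of degree at most $k$ in $y/k$, it follows that $|u_k(y)|\le Ce^{|\mathrm{Im}\,y|}$ on $\mathbb C$.

A further subsequence thus converges locally uniformly to an entire function $u$ of exponential type at most $1$. Fatou's lemma and $\|p_k\|^2\le C/k$ give $u\in L_2(\mathbb R)$. By the Paley–Wiener theorem, $u(y)=\int_{-1}^1a(\xi)e^{i\xi y}d\xi$ with $a\in L_2$.

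We may also assume that the intervals $k(J_j-\theta)$ converge to a partition $\{D_j\}$ of $\mathbb R$ into intervals of common length $2\tau=\pi/r(\theta)<\pi$. The mean of $e^{i\xi y}$ over $D_j$ is its central value divided by $g(\tau\xi)$. Parseval's identity on $[-r(\theta),r(\theta)]$, followed by Fatou's lemma and the normalization of $Q(p_k)$, gives
$$2\pi\int_{-1}^1\frac{|a(\xi)|^2}{g^2(\tau\xi)}\,d\xi=\sum_j\frac1{2\tau}\Big(\int_{D_j}u\Big)^2\le1.$$
By the Cauchy–Schwarz inequality, $\pi u(0)^2\le\frac12\int_{-1}^1g^2(\tau\xi)\,d\xi=\Psi(r(\theta))$. ■

At the critical density $r\equiv1$ we use instead the explicit sine representation, cf. Bruni Bruno and Erb (2024).

**Lemma 6.** If $N=k$ and $\theta_j=j\pi/k$, then $|\phi_j|\le k^2$ and
$$\int_0^\pi|R_k-2\ln2|=O(k^{-1}\ln^2k).$$

**Proof.** Put $t_j=(j-\frac12)\pi/k$ and $g_m=g(m\pi/(2k))$. Let $e_m=1$ for $m<k$ and $e_k=1/2$. The matrix $(\sqrt{2e_m/k}\,\sin mt_j)_{j,m\le k}$ is orthogonal, and $\int_{J_j}\sin m\theta\,d\theta=\pi\sin(mt_j)/(kg_m)$. Therefore
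$$\psi_j(\theta):=\phi_j(\cos\theta)\sin\theta=\frac2\pi\sum_{m=1}^ke_mg_m\sin mt_j\sin m\theta.$$
Since $g_m\le\pi/2$ and $|\sin m\theta|\le m\sin\theta$, we get $|\phi_j|\le k^2$.

The $g_m$ are monotone. Summation by parts therefore gives $|\psi_j(\theta)|\le C/d_j$, where $d_j=|\theta-t_j|+1/k$. Orthogonality and another summation by parts give
$$\frac{\pi^2}{k^2}\sum_j\psi_j(\theta)^2=\frac1k\sum_me_mg_m^2(1-\cos2m\theta)=2\ln2+O\Big(\frac1{k\sin\theta}\Big).$$
Moreover $\omega(B_j)=(\pi/k)(w(\theta)\sin\theta+O(d_j))$ and $\sum_j1/d_j=O(k\ln k)$. Hence
$$R_k(\theta)=\frac\pi{kw(\theta)\sin\theta}\sum_j\omega(B_j)\psi_j(\theta)^2=2\ln2+O\Big(\frac{\ln k}{k\sin\theta}\Big).$$
Integrate this over the set where $\sin\theta\ge k^{-2}$. The remaining set has measure $O(k^{-2})$, and there $|\phi_j|\le k^2$ implies $R_k\le Ck$. ■

**Proof of Theorem 1.** Consider any partitions with $N/k\to\rho$, allowing for the moment $\rho<1$. Every subsequence has a further subsequence along which $\nu_k$ converges weakly to a measure $\nu$ of mass $\pi\rho$. Let $r$ be the density of the absolutely continuous part of $\nu$.

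Divide $[0,\pi]$ into $m$ equal closed intervals and discard the two extreme ones. Each remaining interval $I$ satisfies $\limsup\nu_k(I)\le\nu(I)$. By Lemmas 3 and 4,
$$\liminf\int(R_k^*)^{s/2}W\ge\sum_I|I|\,\Psi\big(\nu(I)/|I|\big)^{s/2}\min_IW.$$
Let $m\to\infty$. Lebesgue's differentiation theorem, the lower semicontinuity of $\Psi$ and Fatou's lemma give
$$\liminf\int(R_k^*)^{s/2}W\ \ge\ \int\Psi(r)^{s/2}W\ \ge\ C_s(\rho)\int W.\tag{11}$$
In view of (8) and $R_k\ge R_k^*$, this is the lower bound. If $\rho\ge1$ and the bound is attained, Lemma 1 forces $r=r_\rho$. This accounts for the whole mass of $\nu$, so $\nu=r_\rho\,d\theta$.

For $\rho=1$ the upper bound follows from Lemma 6, since surplus cuts can only decrease $v$. For $\rho>1$, apply Lemma 5 to $(1-\varepsilon)r_\rho+\varepsilon\rho$, use the reverse Fatou lemma, and let $\varepsilon\to0$. ■

## 5 Proof of Theorem 2

In this section $\omega=f_0$. Note that $f/f_0\to1$ uniformly on $[-1,1]$ and over $\mathcal F_n$. The lower bound rests on the testing argument of Ziv and Zakai (1969).

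**Lemma 7.** Fix $0<\varepsilon<1/2$ and put $k=\lfloor(1-2\varepsilon)\kappa_n\rfloor$. Uniformly over partitions and over estimators based on their counts,
$$\sup_{f\in\mathcal F_n}E\int|\hat f-f|^s\ge\frac{E|Z|^s-o(1)}{n^{s/2}}\int\big(\sqrt{v^*}-\max f_0\big)_+^s.$$
The same holds for ungrouped data, with $Q_\infty$ in place of $Q$ in the definition of $v^*$.

**Proof.** For $p\in\Pi_k$ write $\tilde p=p-f_0\int p$. Then $\int\tilde p=0$ and $Q(\tilde p)=Q(p)-(\int p)^2$.

Take as prior the law of $f=f_0+\tilde u$, where the $k$ coefficients of $u\in\Pi_k$ in the orthonormal Legendre basis are independent and uniform on $[-b,b]$, with $b=n^{-(1-\varepsilon)/2}$. The $m$-th basis polynomial is bounded by $\sqrt{m+1/2}\,q^m$ on $\mathcal E$. Hence $|\tilde u|\le Ck^{3/2}n^{-\varepsilon/2}$ on $\mathcal E$, and the prior is carried by $\mathcal F_n$ for large $n$.

Fix $x$. Choose $p$ with $Q(p)+e^{-\sqrt k}\|p\|^2=1$ and $p(x)=\sqrt{v^*(x)}$. Since $|\int p|\le1$, we have $d:=\tilde p(x)\ge\sqrt{v^*(x)}-\max f_0$. We may assume $d>0$.

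Fix $t>0$ and compare $f$ with $f_1=f+2t\tilde p/\sqrt n$. The likelihood ratio of one observation is $1+2tS/\sqrt n$, where $S=\int_{B_j}\tilde p\big/\int_{B_j}f$ on $B_j$. Under $f$,
$$ES=0,\qquad ES^2\le1+o(1),\qquad|S|\le Ck\|p\|=n^{o(1)}.$$
Along any subsequence with $ES^2\to\sigma^2\le1$, Taylor's formula and Lindeberg's theorem show that the log likelihood ratio $\Lambda_n$ of the sample converges in law to $N(-2t^2\sigma^2,4t^2\sigma^2)$. Then $E\min(1,e^{\Lambda_n})\to P(|Z|\ge t\sigma)$. Consequently every event $D$ determined by the counts satisfies
$$P_f(D)+P_{f_1}(D^c)\ge E\min(1,e^{\Lambda_n})\ge P(|Z|\ge t)-o(1),\tag{12}$$
uniformly in $f$, $x$ and the partition.

Take $D=\{\hat f(x)-f(x)\ge td/\sqrt n\}$. On $D^c$ we have $\hat f(x)-f_1(x)<-td/\sqrt n$. Passing from $f$ to $f_1$ shifts each coefficient of $u$ by $o(b/k)$, so it changes the prior by $o(1)$ in total variation. Averaging (12) over the prior therefore gives, under the joint law of $f$ and the data,
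$$P\big(\sqrt n\,|\hat f(x)-f(x)|\ge td\big)\ge P(|Z|\ge t)-o(1),$$
uniformly in $x$. Integrate against $st^{s-1}dt$, using Fatou's lemma, and then over $x$. For ungrouped data the argument is the same with $S=\tilde p/f$. ■

**Proof of Theorem 2.** Denote the right side of (6) by $m_n$.

*Lower bounds.* By (11), $\int(v^*)^{s/2}\to\infty$. Minkowski's inequality then shows that the constant $\max f_0$ in Lemma 7 is negligible. Thus Lemma 7 and (11) give
$$\liminf\frac{M_n(N_n)}{m_n}\ge(1-2\varepsilon)^{s/2}\,C_s\Big(\frac\rho{1-2\varepsilon}\Big).$$
By Lemma 1, the right side tends to $C_s(\rho)$ as $\varepsilon\to0$. This includes the value $\infty$ for $\rho<1$. For ungrouped data $v^*/v_\infty\to1$ uniformly, so (8) gives $\liminf M_n(\infty)/m_n\ge1$.

*Upper bounds.* Let $\rho\ge1$ and $k=\min(N_n,\lceil\kappa_n+\sqrt{\kappa_n}\rceil)$. Then $k\sim\kappa_n$ and $q^{-k}=o(n^{-1/2})$. If $\rho=1$, take the partition of Lemma 6. If $\rho>1$, take that of Lemma 5 with $r=(1-\varepsilon)r_\rho+\varepsilon\rho$. Put $\hat f=\sum_j\mu_n(B_j)\phi_j$.

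By Bernstein's approximation theorem, each $f\in\mathcal F_n$ is uniformly within $Cq^{-k}$ of an element of $\Pi_k$. The fit reproduces $\Pi_k$, so (1) and the Cauchy–Schwarz inequality give
$$|E\hat f-f|\le Cq^{-k}(1+\sqrt v)=o\big(\sqrt{v/n}\big).$$
Here we used $v\ge1/Q_\infty(1)$.

The variance of $\hat f(x)$ is at most $(1+o(1))v(x)/n$. All cells have length at least $1/(Ck^2)$, so $|\phi_j|\le Ck\sqrt v$ by (1). The remainder in (2) is therefore $o(\sqrt{v/n})$. Uniformly over $\mathcal F_n$ we obtain
$$E\int|\hat f-f|^s\le(E|Z|^s+o(1))\,n^{-s/2}\int v^{s/2}.$$
Lemmas 5 and 6, followed by $\varepsilon\to0$, give $\limsup M_n(N_n)/m_n\le C_s(\rho)$. Since $M_n(\infty)\le M_n(N)$ for every $N$ and $C_s(\rho)\to1$ as $\rho\to\infty$, relation (6) follows too.

Finally, for $\rho=1$ the estimator matches all cell masses, so it integrates to $1$ and does not involve $f_0$. The bound $|\phi_j|\le k^2$ gives $E\sup|\hat f-f|=O(k^2\sqrt{k/n})\to0$. As $f$ is bounded away from zero, $\hat f$ is positive with probability tending to $1$. ■
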